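# Dimension-Free and Spectrum-Adaptive Bounds on the Performance of Kernel PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel principal component analysis (KPCA) selects a subspace from a sample, and one would like to certify its reconstruction error from that same sample. Haddouche, Guedj and Shawe-Taylor gave such a certificate for finite data spaces, with a complexity term that grows with the size of the space. We prove their inequality for arbitrary data spaces and bounded kernels, with a complexity term of order $k+\log(1/\delta)$, where $k$ is the projection dimension and $1-\delta$ the confidence level. This order is optimal, and the result also strengthens the localised bound of Blanchard, Bousquet and Zwald. A second, two-sided certificate combines the sample variance of the residuals with the first $2k$ eigenvalues of the Gram matrix. It needs no eigengap, and its spectral term is optimal for every population spectrum, up to a logarithmic factor and an additive term of order $k/m$ for $m$ observations.

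## 1. Introduction

Principal component analysis replaces high-dimensional observations by their projections onto a few directions estimated from data. Its kernel version (Schölkopf et al., 1998) does this after mapping the observations into a Hilbert space, usually of infinite dimension. The quality of the selected subspace is measured by its reconstruction error, the mean squared distance from a fresh point to the subspace. The error observed on the sample is optimistic, and the question is by how much.

Shawe-Taylor et al. (2005) used Rademacher complexity to bound this optimism by a term of order $\sqrt{k/m}$. Blanchard et al. (2007) obtained faster rates for normalised kernels by localisation, with a very large constant and a complexity term that can grow polynomially in $m$. Haddouche, Guedj and Shawe-Taylor (2020) derived a PAC-Bayesian bound with small constants. Their argument counts the possible samples, so it needs a finite data space. Recently, Martinez-Taboada and Ramdas (2026) certified the excess risk of KPCA at rate $m^{-1/2}$ through an empirical Bernstein inequality for operators.

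Another line of work bounds the error in terms of population quantities, which the user does not observe. It includes Rudi et al. (2013), Reiß and Wahl (2020), Milbradt and Wahl (2020) and El Hanchi et al. (2025).

Online learning suggests what the right certificate should be. The randomised online PCA algorithm of Warmuth and Kuzmin (2008) has regret at most $\sqrt{2kB}+k$ when the best subspace has total loss at most $B$, and this order is optimal (Nie et al., 2013). We establish a bound of this shape for ordinary KPCA, with high probability.

**Our contributions.** Theorem 3.1 retains the form of the main theorem of Haddouche et al. (2020) and lowers its complexity term to at most $k+\sqrt{2kx}+x$, where $x=\log(2/\delta)$. Theorem 3.2 adapts to the gaps between the observed eigenvalues and also certifies the excess risk. Theorem 3.3 gives lower bounds for both. The main new tool is a dimension-free exponential inequality, uniform over all subspaces of dimension at most $k$ (Proposition 4.1).

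**Outline.** Section 2 sets up the problem and states the bounds we compare with. Section 3 presents the results and Section 4 proves them.

## 2. Notation and background

Let $\mu$ be a probability distribution on a measurable space $\mathcal Z$. We observe an iid sample $z_1,\dots,z_m$ from $\mu$, with $m\ge2$ and empirical distribution $\hat\mu$. Throughout, $\delta\in(0,1)$. The sample variance of $f:\mathcal Z\to\mathbb R$ is
$$\mathbb V_m(f)=\frac1{m(m-1)}\sum_{i<j}\big(f(z_i)-f(z_j)\big)^2 .$$

**On kernels.** We write $\kappa(z,z')=\langle\psi(z),\psi(z')\rangle$, where $\psi$ is a measurable map into a separable real Hilbert space $\mathcal H$. Enlarging $\mathcal H$ if necessary, we take it to be infinite-dimensional. Our only assumption is
$$\kappa(z,z)\le1\qquad\text{for all }z\in\mathcal Z.$$
If instead $\kappa(z,z)\le R^2$, the results apply to $\kappa/R^2$. The kernel is *normalised* if $\kappa(z,z)=1$ for all $z$.

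**On kernel PCA.** Like Haddouche et al. (2020), we consider uncentred KPCA. Set
$$A=\sum_{i=1}^m\psi(z_i)\otimes\psi(z_i),\qquad \mathcal C=\mathbb E_\mu[\psi\otimes\psi],\qquad M=\mathbb EA=m\,\mathcal C .$$
The eigenvalues of $\mathcal C$ are $\lambda_1\ge\lambda_2\ge\cdots$. Those of $A$ are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, and they are the eigenvalues of the Gram matrix $K=(\kappa(z_i,z_j))_{i,j}$ padded with zeros. For any sequence we write $\lambda^{\le k}=\sum_{j\le k}\lambda_j$ and $\lambda^{>k}=\sum_{j>k}\lambda_j$.

Let $P_V$ be the orthogonal projection onto a subspace $V$, and $P_V^\perp=I-P_V$. The true and empirical reconstruction errors of $V$ are
$$L(V)=\mathbb E_\mu\|P_V^\perp\psi\|^2=\tfrac1m\operatorname{tr}(P_V^\perp M),\qquad L_m(V)=\mathbb E_{\hat\mu}\|P_V^\perp\psi\|^2=\tfrac1m\operatorname{tr}(P_V^\perp A).$$
Let $V_k$ and $\hat V_k$ be spanned by $k$ leading eigenvectors of $\mathcal C$ and of $A$, with ties broken in any measurable way. By Ky Fan's principle they minimise $L$ and $L_m$ in dimension $k$. We abbreviate
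$$L_k=L(\hat V_k),\qquad \hat L_k=L_m(\hat V_k)=\tfrac1m\hat\lambda^{>k}.$$
In particular, $L_k\ge L(V_k)=\lambda^{>k}$ and $\hat L_k\le L_m(V_k)$.

**Previous results.** The two closest results read as follows in our normalisation.

**Theorem 2.1** (Haddouche et al., 2020, Theorem 3.1). *Let $\mathcal Z$ be finite and $1\le k\le m$. With probability at least $1-\delta$,*
$$L_k\le\hat L_k+\sqrt{\frac{2\hat L_k\,\varepsilon'}m}+\frac{2\varepsilon'}m,\qquad \varepsilon'=\log\binom{|\mathcal Z|+m-1}{|\mathcal Z|-1}+\log\frac{4\sqrt m}\delta .$$

Since $L_k\le1$, this is informative only if $\varepsilon'\le m/2$, which fails whenever $|\mathcal Z|>m$.

**Theorem 2.2** (Blanchard et al., 2007, Theorem 3.4). *Let $\kappa$ be normalised, let $\hat\xi_1\ge\hat\xi_2\ge\cdots$ be the eigenvalues of $(\kappa(z_i,z_j)^2)_{i,j}$, and put $\rho=\frac1m\min_{j\ge0}\{j+(k\,\hat\xi^{>j})^{1/2}\}$. With probability at least $1-4\delta$,*
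$$|L_k-\hat L_k|\le c\left(\sqrt{\hat L_k\Big(\rho+\frac{\log(m/\delta)}m\Big)}+\rho+\frac{\log(m/\delta)}m\right),$$
*where $c\le1.2\times10^5$ is universal.*

## 3. Main results

### 3.1. The projection dimension replaces the size of the data space

For $k\ge0$ and $x>0$, define
$$\gamma_k(x)=\inf_{0<q<1}\frac{x-k\log(1-q)}q .$$
Using $q\le-\log(1-q)\le q+\frac{q^2}{2(1-q)}$ and optimising over $q/(1-q)$ gives
$$k+x\le\gamma_k(x)\le k+\sqrt{2kx}+x .$$

**Theorem 3.1.** *Let $0\le k\le m$, $x=\log(2/\delta)$ and $\varepsilon=\gamma_k(x)$. With probability at least $1-\delta$,*
$$\hat L_k-\sqrt{\frac{2\hat L_k\,x}m}\ \le\ \lambda^{>k}\ \le\ L_k\ \le\ \hat L_k+\sqrt{\frac{2\hat L_k\,\varepsilon}m}+\frac{2\varepsilon}m\tag{3.1}$$
*and*
$$L_k-\lambda^{>k}\le\sqrt{\frac{8\lambda^{>k}\varepsilon}m}+\frac{7\varepsilon}{2m}.\tag{3.2}$$

**Remark 3.1.** Haddouche et al. also bound the retained energy from below, and that bound improves in the same way. Combine (3.1) with Pythagoras' theorem and with inequality (4.2) below, applied to $1-\|\psi\|^2$. With probability at least $1-2\delta$,
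$$\mathbb E_\mu\|P_{\hat V_k}\psi\|^2\ge\frac{\hat\lambda^{\le k}}m-\sqrt{\frac{2\hat L_k\varepsilon}m}-\frac{2\varepsilon}m-\sqrt{\frac{2\mathbb V_m(\|\psi\|^2)\,x}m}-\frac{7x}{3(m-1)}.$$

Directions with a small eigenvalue need not be counted in full, and $k$ may be chosen after seeing the data. Let $\hat d_k=\sum_{j\le k}\min(1,\hat\lambda_j)$, so that $\hat d_k\le k$.

**Corollary 3.1.** *With probability at least $1-\delta$, simultaneously for all $k\le m$,*
$$L_k\le\hat L_k+\sqrt{\frac{6\hat L_k\big(\hat d_k+\log(4/\delta)\big)}m}+\frac{7\big(\hat d_k+\log(4/\delta)\big)}m .$$

The next statement compares our complexity terms with the earlier ones. It holds for every sample.

**Proposition 3.1.** *Let $1\le k\le m$.*

*(a) If $k<|\mathcal Z|<\infty$ and $\varepsilon'\le m/2$, then $\varepsilon\le\varepsilon'$.*

*(b) If $\kappa$ is normalised, then $\hat d_k\le\min_{j\ge0}\{j+(k\,\hat\lambda^{>j})^{1/2}\}\le m\rho$.*

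**Comparison with Haddouche et al. (2020).** By part (a), Theorem 3.1 implies Theorem 2.1 whenever KPCA reduces the dimension, that is, for $k<|\mathcal Z|$. As $m$ grows, $\varepsilon'\sim(|\mathcal Z|-\frac12)\log m$, whereas $\varepsilon$ depends on neither $m$ nor $\mathcal Z$. Our bound therefore covers continuous data, for instance with a Gaussian kernel.

**Comparison with Blanchard et al. (2007).** By part (b), Corollary 3.1 and the left side of (3.1) imply Theorem 2.2. They do so with single-digit constants and without the $\log m$, and they remain valid for kernels that are not normalised. The gain can be polynomial in $m$. If $\hat\lambda_j$ is of order $mj^{-\alpha}$ with $\alpha>1$, then part (b) shows that $m\rho$ is at least of order $(km)^{1/(1+\alpha)}$, while $\hat d_k\le k$.

**Comparison with Shawe-Taylor et al. (2005).** For normalised kernels, our leading term gains a factor $\hat L_k^{1/2}$ over theirs. Take $m=10^4$, $k=20$, $\delta=0.05$ and $\hat L_k=0.02$. Then (3.1) gives $L_k\le0.04$, while their confidence term $\sqrt{18\log(2m/\delta)/m}$ alone exceeds $0.15$.

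### 3.2. Spread-out eigenvalues lead to faster rates

The product $k\hat L_k$ in (3.1) pays for the case where many directions compete for a place in $\hat V_k$. The Gram matrix reveals whether this happens. Fix $1\le k\le m$ and set
$$r=\max(1,\hat\lambda_k),\qquad y=2\log\frac{36m}{r\delta},\qquad h=3\sqrt{ry}+2y .$$
The number $h$ measures the noise in the eigenvalues near $\hat\lambda_k$. We compare it with the nested gaps $\hat g_i=\hat\lambda_{k+1-i}-\hat\lambda_{k+i}$ through the observable quantity
$$\Gamma_k=9ky+2\sum_{i=1}^k\frac{h^2}{\max(h,\hat g_i)} .$$
Its population counterpart is built from $\nu_j=m\lambda_j$ and $g_i=\nu_{k+1-i}-\nu_{k+i}$:
$$D_k=\sum_{i=1}^kt_i,\qquad t_i=\frac{\nu_{k+i}}{\max(g_i,\sqrt{\nu_{k+i}})}\quad(\text{with }0/0=0).$$

**Theorem 3.2.** *Let $1\le k\le m$. With probability at least $1-\delta$, the following hold. For both $f=\|P_{\hat V_k}^\perp\psi\|^2$ and $f=\|P_{\hat V_k}\psi\|^2$,*
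$$\big|\mathbb E_\mu f-\mathbb E_{\hat\mu}f\big|\le\sqrt{\frac{2\,\mathbb V_m(f)\log(16/\delta)}m}+\frac{2\Gamma_k}m .\tag{3.3}$$
*The excess risk satisfies*
$$L_k-\lambda^{>k}\le\frac{\Gamma_k}m,\tag{3.4}$$
*and*
$$\Gamma_k\le72\,y\,(k+D_k).\tag{3.5}$$

The first term of (3.3) is the one that an empirical Bernstein inequality would give for a subspace fixed in advance. The cost of having learned the subspace is the second term, which is often of lower order.

**Corollary 3.2.**

*(a) If $\lambda_k>\lambda_{k+1}$, then $\Gamma_k$ converges almost surely to a finite limit as $m\to\infty$.*

*(b) If $j\lambda_j$ is nonincreasing, then $\Gamma_k\le72\,y\,k\log(e^2k)$ on the event of Theorem 3.2.*

**Comparison with Martinez-Taboada and Ramdas (2026).** Their certificate is $L_k-\lambda^{>k}\le2kR_m$, where $R_m$ is an observable bound on $\|A/m-\mathcal C\|$ of order $m^{-1/2}$. A Davis–Kahan argument turns it into a bound of order $kR_m^2/(\lambda_k-\lambda_{k+1})$. For $\lambda_j\propto j^{-\alpha}$, these two bounds are of order $k/\sqrt m$ and $k^{\alpha+2}/m$. By Corollary 3.2(b), our certificate (3.4) is of order $k/m$ up to logarithms, for all $k\le m$.

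**Comparison with population bounds.** Reiß and Wahl (2020, Corollary 2.8) bound the expected excess risk by a sum similar in spirit to $D_k/m$. They assume that every linear functional of $\psi$ is sub-Gaussian relative to its own variance, which boundedness of the kernel does not imply. Under that kind of assumption, their bounds and those of Milbradt and Wahl (2020) can be smaller than ours. The same is true of the bound of El Hanchi et al. (2025), which needs an eigengap and a large enough sample. These bounds cannot be evaluated from the data.

### 3.3. Neither bound leaves much room for improvement

**Theorem 3.3.** *Let $1\le k\le m$, and consider the linear kernel on the unit ball of $\ell^2$.*

*(a) Let $e^{-m}\le\delta<1/2$. If a number $\beta$ satisfies $\mathbb P(\hat L_k=0,\ L_k>\beta)\le\delta$ for every $\mu$, then*
$$\beta\ge\frac{k+\log(1/\delta)}{3m}.$$

*(b) For every nonincreasing nonnegative sequence $(\lambda_j)$ with sum at most $1$, there is a distribution $\mu$ with this spectrum such that*
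$$\mathbb E[L_k-\hat L_k]\ge\frac1{9m}\sum_{i\le k:\ \nu_{k+i}\ge1}t_i\ \ge\ \frac{D_k-k}{9m}.$$

By (a), the value of $\varepsilon$ in (3.1) is optimal up to a universal factor. The square-root term is needed as well. Indeed, take $\lambda_1=\dots=\lambda_{2k}\ge1/m$ and $\lambda_{2k+1}=0$ in (b). Then $\mathbb E[L_k-\hat L_k]\ge\frac19\sqrt{k\lambda^{>k}/m}$.

For a general spectrum, (b) matches (3.5) up to a constant multiple of $y$ and the additive term $k$. We do not close this remaining gap.

## 4. Proofs

### 4.1. Elements from concentration theory

Let $f:\mathcal Z\to[0,1]$ be fixed and let $x>0$. By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), with probability at least $1-e^{-x}$,
$$m\,\mathbb E_{\hat\mu}f\le m\,\mathbb E_\mu f+\sqrt{2xm\,\mathbb E_\mu f}+x/3 .\tag{4.1}$$
By Maurer and Pontil (2009, Theorem 4), with probability at least $1-2e^{-x}$,
$$\mathbb E_\mu f-\mathbb E_{\hat\mu}f\le\sqrt{\frac{2\mathbb V_m(f)\,x}m}+\frac{7x}{3(m-1)} .\tag{4.2}$$

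We also use the standard step behind the matrix Chernoff bound.

**Lemma 4.1** (after Tropp, 2012). *Let $Y_1,\dots,Y_m$ be iid symmetric matrices with $0\preceq Y_i\preceq I$. For every fixed symmetric $H$ and every $\theta\in\mathbb R$,*
$$\mathbb E\operatorname{tr}\exp\Big(H+\theta\sum_iY_i-(e^\theta-1)\,m\,\mathbb EY_1\Big)\le\operatorname{tr}e^H .$$

*Proof.* Lieb's concavity theorem gives $\mathbb E\operatorname{tr}\exp(H'+X)\le\operatorname{tr}\exp(H'+\log\mathbb Ee^X)$ for fixed symmetric $H'$ and random symmetric $X$ (Tropp, 2012, Corollary 3.3). Moreover,
$$\log\mathbb Ee^{\theta Y_i}\preceq\mathbb Ee^{\theta Y_i}-I\preceq(e^\theta-1)\mathbb EY_i,$$
by convexity of $u\mapsto e^{\theta u}$ on $[0,1]$. Since $\operatorname{tr}\exp$ is monotone, we can integrate out the $Y_i$ one at a time. ∎

Both upper bounds come from the random operators
$$B_\theta=\theta A-(e^\theta-1)M,\qquad\theta\in\mathbb R .$$
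To convert bounds on $B_\theta$, let $s>0$, $\theta=\log(1+s)$ and $u,\hat u,t\ge0$. Then
$$-\theta\hat u-(e^{-\theta}-1)u\le t\ \Longrightarrow\ u-\hat u\le\frac{s\hat u}2+\frac ts+t,\tag{4.3}$$
$$\theta\hat u-(e^\theta-1)u\le t\ \Longrightarrow\ \hat u-u\le\frac{s\hat u}2+\frac ts .\tag{4.4}$$
These follow from $(1+s)\log(1+s)\le s+s^2/2$ and $\log(1+s)\ge s-s^2/2$, respectively. The first is the familiar computation used to tune exponential weights (Freund and Schapire, 1997).

### 4.2. Exterior algebra preliminaries

For a self-adjoint trace-class operator $B$, put
$$\Phi_k(B)=\sup_{\dim V\le k}\operatorname{tr}(P_V^\perp B).$$
By Ky Fan's principle, $\Phi_k(B)$ is the sum of the eigenvalues of $B$ that remain after deleting the $k$ largest positive ones (or all the positive ones, if there are fewer than $k$).

**Proposition 4.1.** *For all $\theta\in\mathbb R$, $k\ge0$ and $q\in(0,1)$,*
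$$\mathbb E\exp\big(q\,\Phi_k(B_\theta)\big)\le(1-q)^{-k}.$$

Huang (2018) already used exterior algebra and Lieb-type concavity to control sums of eigenvalues, with bounds that depend on the ambient dimension. Here we combine all exterior powers with binomial weights, and the dimension cancels. The determinant that appears is the classical partition function of free fermions, which Yuan et al. (2026) use to define a smoothed version of PCA.

*Proof.* Suppose first that $\psi$ takes values in $\mathbb R^N$. For a symmetric $N\times N$ matrix $T$, define $\widetilde T$ on $\bigoplus_{p=0}^N\bigwedge^p\mathbb R^N$ by
$$\widetilde T(v_1\wedge\dots\wedge v_p)=\sum_{j=1}^pv_1\wedge\dots\wedge Tv_j\wedge\dots\wedge v_p,$$
with $\widetilde T=0$ for $p=0$. The map $T\mapsto\widetilde T$ is linear.

Let $T$ have eigenvalues $\tau_1,\dots,\tau_N$. Wedge products of its orthonormal eigenvectors form an orthonormal eigenbasis of $\widetilde T$, with eigenvalues $\sum_{j\in J}\tau_j$ for $J\subseteq\{1,\dots,N\}$. Hence $\widetilde T$ is symmetric and
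$$\operatorname{tr}e^{\widetilde T}=\det(I+e^T).$$
Also, $0\preceq\widetilde T\preceq I$ whenever $T\succeq0$ and $\operatorname{tr}T\le1$.

We may therefore apply Lemma 4.1 to $Y_i=\widetilde X_i$, where $X_i=\psi(z_i)\otimes\psi(z_i)$, with $H=\log\big(\frac q{1-q}\big)\widetilde I$. This gives
$$\mathbb E\det\Big(I+\frac q{1-q}e^{B_\theta}\Big)\le(1-q)^{-N}.$$
In terms of the eigenvalues $b_1,\dots,b_N$ of $B_\theta$,
$$\mathbb E\prod_{j=1}^N\big(1-q+qe^{b_j}\big)\le1 .$$
Every factor is at least $1-q$. By convexity, every factor is also at least $e^{qb_j}$. Use the first bound for the at most $k$ eigenvalues deleted in $\Phi_k(B_\theta)$, and the second for the others. The product is then at least $(1-q)^k\exp(q\Phi_k(B_\theta))$, which proves the claim in finite dimension.

In general, let $\Pi_N$ project onto the first $N$ vectors of a fixed orthonormal basis of $\mathcal H$. Replacing $\psi$ by $\Pi_N\psi$ replaces $B_\theta$ by $\Pi_NB_\theta\Pi_N$, which converges to $B_\theta$ in trace norm. The functional $\Phi_k$ ignores zero eigenvalues and is 1-Lipschitz for this norm. Fatou's lemma completes the proof. ∎

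### 4.3. Proof of Theorem 3.1

By Proposition 4.1 and Markov's inequality, optimised over $q$,
$$\mathbb P\big(\Phi_k(B_\theta)>\varepsilon\big)\le e^{-x}=\delta/2\qquad\text{for every }\theta\in\mathbb R.$$
Together with (4.3), this shows that for each fixed $s>0$, with probability at least $1-\delta/2$,
$$mL(V)\le\Big(1+\frac s2\Big)mL_m(V)+\frac\varepsilon s+\varepsilon\qquad\text{for all }V\text{ with }\dim V\le k.\tag{4.5}$$

We avoid a union bound over $s$ by tuning it with a population quantity. Set
$$a=\sqrt{m\hat L_k},\qquad b=\sqrt{m\lambda^{>k}},\qquad c=\sqrt{\varepsilon/2},\qquad u=\max(b,c),\qquad s=2c/u .$$
Only $a$ is random. Taking $V=\hat V_k$ in (4.5) gives
$$b^2\le mL_k\le a^2+\frac{ca^2}u+cu+2c^2=a^2+2ca+2c^2+\frac{c(u-a)^2}u .\tag{4.6}$$

Next apply (4.1) to $f=\|P_{V_k}^\perp\psi\|^2$. With probability at least $1-\delta/2$, we have $a^2\le mL_m(V_k)\le(b+\sqrt{x/2})^2$, so that
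$$a\le b+\sqrt{x/2}\le b+c .\tag{4.7}$$
We work on the intersection of these two events.

We claim that $(u-a)^2\le2cu$. There are three cases.

- If $a\ge u$, then (4.7) gives $0\le a-u\le c\le u$.
- If $a<u=c$, then $(u-a)^2\le u^2=cu$.
- If $a<u=b$, then (4.6) rearranges to $(b+c)(b-2c)\le a^2(b+c)/b$. Hence $(b-a)^2\le b^2-a^2\le2cb$.

Substituting the claim in (4.6) gives $mL_k\le a^2+2ca+4c^2$, which is the upper bound in (3.1). By (4.7), this is at most $b^2+4cb+7c^2$, which is (3.2).

The lower bound in (3.1) states that $b^2\ge a^2-a\sqrt{2x}$. If $a\ge\sqrt{x/2}$, it follows by squaring $b\ge a-\sqrt{x/2}$. Otherwise its right side is nonpositive. ∎

*Proof of Corollary 3.1.* Put $x'=\log(4/\delta)$. Apply Theorem 3.1 in each dimension $j=0,\dots,m$, with failure probability $2^{-j-1}\delta$. Choosing $q=1/2$ shows that the corresponding complexity term satisfies $\varepsilon_j\le2x'+4j\log2\le3(j+x')$.

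Given $k$, let $j$ be the number of indices $i\le k$ with $\hat\lambda_i\ge1$. Let $w=m(\hat L_j-\hat L_k)$, so that $\hat d_k=j+w$. Since $\hat V_j\subseteq\hat V_k$,
$$mL_k\le mL_j\le m\hat L_k+\sqrt{2\varepsilon_jm\hat L_k}+w+\sqrt{2\varepsilon_jw}+2\varepsilon_j .$$
As $\sqrt{2\varepsilon_jw}\le\varepsilon_j/3+3w/2$, the last three terms total at most $7(\hat d_k+x')$. Finally, $2\varepsilon_j\le6(\hat d_k+x')$. ∎

*Proof of Proposition 3.1.* (a) Since $|\mathcal Z|-1\ge k$, we have $\varepsilon'\ge x+\log\big(2\sqrt m\binom{m+k}k\big)$. In particular $m/2\ge\varepsilon'\ge k\log(1+m/k)$. This forces $m>2k$, because $\log(1+t)>t/2$ on $(0,2]$.

Using $\binom{m+k}k\ge m^k/k!$ and $k!\le e\sqrt k\,(k/e)^k$, we also get
$$\varepsilon'\ge x+k\log\frac{em}{2k}\ge x+k+k\log\frac{\varepsilon'}k .$$
The first inequality shows that $\varepsilon'>k$. By the second, the choice $q=1-k/\varepsilon'$ gives $\gamma_k(x)\le\varepsilon'$.

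(b) Multiplying a symmetric matrix entrywise by a correlation matrix produces a spectrum majorised by the original one (Bapat and Sunder, 1985). Here $K$ is a correlation matrix, so $\hat\xi^{>j}\ge\hat\lambda^{>j}$ for all $j$. It remains to note that
$$\hat d_k\le j+\min(k,\hat\lambda^{>j})\le j+(k\hat\lambda^{>j})^{1/2}.\qquad∎$$

### 4.4. Proof of Theorem 3.2

We first compare the quadratic forms of $A$ and $M$. Relative comparisons of this kind were used for subspace learning by Rudi et al. (2013). The proof uses the device of Hsu et al. (2012) for removing the dimension.

**Lemma 4.2.** *With probability at least $1-\delta/2$, every unit vector $v$ satisfies*
$$|\langle v,(A-M)v\rangle|\le\tfrac32\sqrt{y\max(r,\langle v,Av\rangle)}+y .$$

*Proof.* Let $\phi(t)=e^t-1-t\ge0$ and $\beta_\theta=\sup_{\|v\|\le1}\langle v,B_\theta v\rangle\ge0$. In finite dimension, Lemma 4.1 with $H=0$ gives $\mathbb E\operatorname{tr}(e^{B_\theta}-I)\le0$. Therefore
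$$\mathbb E\phi(\beta_\theta)\le\mathbb E\operatorname{tr}\phi(B_\theta)\le-\mathbb E\operatorname{tr}B_\theta=\phi(\theta)\operatorname{tr}M\le m\phi(\theta).$$
The bound $\mathbb E\phi(\beta_\theta)\le m\phi(\theta)$ extends to $\mathcal H$ by projection and Fatou's lemma, as before.

For $j\ge0$, set
$$s_j=2^j/\sqrt m,\qquad\theta_j=\log(1+s_j),\qquad y_j=\log(8^{j+1}/\delta).$$
Then $\phi(\theta_j)+\phi(-\theta_j)=s_j^2/(1+s_j)\le4^j/m$. Also $\phi(y_j)\ge e^{y_j}/2$, because $y_j\ge\log8$. Markov's inequality gives
$$\mathbb P\big(\exists j:\ \max(\beta_{\theta_j},\beta_{-\theta_j})>y_j\big)\le\sum_{j\ge0}\frac{2\delta\,4^j}{8^{j+1}}=\frac\delta2 .$$
Outside this event, (4.3) and (4.4) show that for all $j$ and all unit $v$,
$$|\langle v,(A-M)v\rangle|\le\frac{s_j}2\langle v,Av\rangle+\frac{y_j}{s_j}+y_j .$$

Given $v$, let $\alpha=\max(r,\langle v,Av\rangle)\le m$. Since $y\ge1$, we have $\sqrt{y/\alpha}\ge s_0$. So there is a $j$ with $\sqrt{y/\alpha}\le s_j\le2\sqrt{y/\alpha}$. For this $j$ we have $4^j\le4my/r$, whence
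$$y_j\le\frac32\log\frac{16my}{r\delta}=\frac32\Big(\frac y2+\log\frac{4y}9\Big)\le y .$$
The last step uses $\log t\le t/e$ and $4/(9e)\le1/6$. Finally, $s_j\alpha/2+y/s_j\le\frac32\sqrt{y\alpha}$ throughout the chosen interval. ∎

Write $\hat P=P_{\hat V_k}$, $P=P_{V_k}$, $W=\hat P-P$ and $\mathcal E=\operatorname{tr}(AW)$. Let $1\ge\sigma_1\ge\dots\ge\sigma_k\ge0$ be the sines of the principal angles between $\hat V_k$ and $V_k$. The identity for $\mathcal E$ in the next lemma is the empirical version of Reiß and Wahl (2020, Lemma 2.6).

**Lemma 4.3.** *We have $\operatorname{tr}|W|=2\sum_i\sigma_i$ and $\operatorname{tr}W^2=2\sum_i\sigma_i^2$. Moreover,*
$$\mathcal E=\operatorname{tr}\big(|A-\hat\lambda_kI|\,W^2\big)\ge\sum_{i=1}^k\hat g_i\sigma_i^2 .$$

*Proof.* Let $F_1=\hat PP^\perp\hat P$ and $F_2=\hat P^\perp P\hat P^\perp$. These act on $\hat V_k$ and $\hat V_k^\perp$ respectively. Expanding gives
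$$F_1+F_2=W^2,\qquad F_1-F_2=\hat PW\hat P+\hat P^\perp W\hat P^\perp .$$
By the definition of principal angles, $F_1$ on $\hat V_k$ and $P\hat P^\perp P$ on $V_k$ both have eigenvalues $\sigma_i^2$. The latter operator has the same nonzero eigenvalues as $F_2$. This proves the first two claims.

Since $A$ commutes with $\hat P$, we have $\mathcal E=\operatorname{tr}(AF_1)-\operatorname{tr}(AF_2)$. As $\operatorname{tr}F_1=\operatorname{tr}F_2$, we may replace $A$ here by $A-\hat\lambda_kI$. This operator is nonnegative on $\hat V_k$ and nonpositive on $\hat V_k^\perp$, which gives the identity for $\mathcal E$.

For the inequality, put $\sigma_{k+1}=0$ and write
$$F_1=\sum_{i=1}^k(\sigma_i^2-\sigma_{i+1}^2)Q_i,\qquad F_2=\sum_{i=1}^k(\sigma_i^2-\sigma_{i+1}^2)Q_i',$$
where $Q_i$ and $Q_i'$ project onto $i$-dimensional subspaces of $\hat V_k$ and $\hat V_k^\perp$. By Ky Fan's principle,
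$$\operatorname{tr}(AQ_i)\ge\sum_{j\le i}\hat\lambda_{k+1-j},\qquad\operatorname{tr}(AQ_i')\le\sum_{j\le i}\hat\lambda_{k+j}.$$
Subtracting and summing by parts finishes the proof. ∎

We now prove Theorem 3.2, working on the event of Lemma 4.2.

*Step 1: the excess risk.* Set
$$G=\operatorname{tr}\big((A-M)W\big)=\mathcal E+m(L_k-\lambda^{>k}).$$
Both summands are nonnegative. The operator $W$ has at most $2k$ nonzero eigenvalues $\omega_n$, with orthonormal eigenvectors $v_n$. Let $w_n=\langle v_n,|A-\hat\lambda_kI|v_n\rangle$. Then $\max(r,\langle v_n,Av_n\rangle)\le r+w_n$, and $\sum_n\omega_n^2w_n=\mathcal E$ by Lemma 4.3.

Lemma 4.2 and the Cauchy–Schwarz inequality give
$$G\le\sum_n|\omega_n|\Big(\frac h2+\frac32\sqrt{yw_n}\Big)\le h\sum_i\sigma_i+\frac32\sqrt{2ky\mathcal E}=:T .$$
Since $\mathcal E\le G\le T$, the inequality in Lemma 4.3 yields
$$T\le2T-\mathcal E\le\Big(3\sqrt{2ky\mathcal E}-\frac{\mathcal E}2\Big)+\sum_i\Big(2h\sigma_i-\frac{\hat g_i\sigma_i^2}2\Big).$$
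The first bracket is at most $9ky$. The $i$-th summand is at most $\min(2h,2h^2/\hat g_i)$. Hence
$$0\le G\le T\le\Gamma_k,\tag{4.8}$$
which proves (3.4).

*Step 2: the variance term.* Let $x=\log(16/\delta)$, and note that $x\le y/2$. For either choice of $f$, let $f^*$ be the same function with $V_k$ in place of $\hat V_k$. Apply (4.2) to $f^*$ and to $1-f^*$ for both choices. The total failure probability is at most $8e^{-x}=\delta/2$.

We have $f-f^*=\pm\langle\psi,W\psi\rangle$, so $|(\mathbb E_\mu-\mathbb E_{\hat\mu})(f-f^*)|=G/m$. Because $\sqrt{\mathbb V_m}$ is a seminorm,
$$|\mathbb E_\mu f-\mathbb E_{\hat\mu}f|\le\sqrt{\frac{2x\mathbb V_m(f)}m}+\sqrt{\frac{2x\mathbb V_m(f-f^*)}m}+\frac{7x}{3(m-1)}+\frac Gm .\tag{4.9}$$
By Lemma 4.3 and $A\preceq|A-\hat\lambda_kI|+rI$,
$$\mathbb V_m(f-f^*)\le\frac1{m-1}\sum_{i=1}^m\|W\psi(z_i)\|^2\le\frac2m\operatorname{tr}(AW^2)\le\frac2m\Big(\mathcal E+2r\sum_i\sigma_i^2\Big).$$
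The second term of (4.9) is therefore at most
$$\frac1m\Big(\sqrt{2y\mathcal E}+2\sqrt{ry}\sum_i\sigma_i\Big)\le\frac{2T}{3m}.$$
The third term is at most $7y/(3m)\le\Gamma_k/(3m)$. With (4.8), this proves (3.3).

*Step 3: the size of $\Gamma_k$.* For a unit vector $v$, put $u=\langle v,Av\rangle$. Lemma 4.2 and the inequality $\frac32\sqrt{yt}\le\frac9{16}y+t$ give
$$|\langle v,(A-M)v\rangle|\le h+(u-r)_+ .$$
The Courant–Fischer theorem then shows that, for every $j$,
$$\min(\hat\lambda_j,r)-h\le\nu_j\le\hat\lambda_j+(\hat\lambda_j-r)_++h .$$

Fix $i\le k$ and let $H_i=\max(h,\hat g_i)$. Since $\hat\lambda_{k+i}\le r$, we obtain
$$|\nu_{k+i}-\hat\lambda_{k+i}|\le h,\qquad g_i\le2\hat g_i+2h,\qquad\nu_{k+i}\le r+h\le h^2 .$$
Thus $\max(g_i,\sqrt{\nu_{k+i}})\le4H_i$.

We also have $r\le\nu_{k+i}+2H_i$. This is clear if $r=1$, and otherwise it follows from $r=\hat\lambda_k\le\hat\lambda_{k+i}+\hat g_i$. Finally, $(h-2y)^2=9ry$ gives $h^2\le9ry+4yh$. Combining these facts,
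$$\frac{h^2}{H_i}\le\frac{9y\,\nu_{k+i}}{H_i}+22y\le36y\,t_i+22y .$$
Summing over $i$ gives $\Gamma_k\le53ky+72yD_k$, and (3.5) follows. ∎

*Proof of Corollary 3.2.* (a) By the law of large numbers in Hilbert–Schmidt norm, $\hat\lambda_j/m\to\lambda_j$ almost surely. Hence $y$, $h^2/m$ and each $\hat g_i/m$ converge to finite positive limits.

(b) The hypothesis gives $(k+1-i)\lambda_{k+1-i}\ge(k+i)\lambda_{k+i}$. So $t_i\le\frac{k+1-i}{2i-1}\le\frac ki$, and $D_k\le k\log(ek)$. Now apply (3.5). ∎

### 4.5. Proof of Theorem 3.3

Let $(e_j)$ be the canonical basis of $\ell^2$.

(a) Let $\mu$ put mass $1-p$ at $0$ and mass $p/N$ at each of $e_1,\dots,e_N$, where $N>k$. Then $L_k\ge p(1-k/N)$ for every sample. Moreover, $\hat L_k=0$ whenever at most $k$ observations are nonzero. Letting $N\to\infty$, we find that $\beta\ge p$ as soon as $\mathbb P(\mathrm{Bin}(m,p)\le k)>\delta$.

This condition holds for $p=k/m$, since $k$ is then a median. It also holds for every $p<1-\delta^{1/m}$, since then $(1-p)^m>\delta$. As $1-e^{-t}\ge t/2$ on $[0,1]$,
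$$m\beta\ge\max\big(k,\tfrac12\log(1/\delta)\big)\ge\tfrac13\big(k+\log(1/\delta)\big).$$

(b) Define $\mu$ by placing

- mass $\lambda_{k+i}$ at each of the two points $(e_{k+1-i}\pm e_{k+i})/\sqrt2$, for $i\le k$;
- mass $\lambda_{k+1-i}-\lambda_{k+i}$ at $e_{k+1-i}$, for $i\le k$;
- mass $\lambda_j$ at $e_j$ for $j>2k$, and the remaining mass at $0$.

Then $\mathcal C=\operatorname{diag}(\lambda_j)$, and we may take $V_k=\operatorname{span}(e_1,\dots,e_k)$. Since $L_k\ge L(V_k)=\mathbb EL_m(V_k)$,
$$m\,\mathbb E[L_k-\hat L_k]\ge\mathbb E\big[\hat\lambda^{\le k}-\operatorname{tr}(AP_{V_k})\big].\tag{4.10}$$

Fix $i\le k$. Let $N_\pm$ count the observations at $(e_{k+1-i}\pm e_{k+i})/\sqrt2$, let $N_0$ count those at $e_{k+1-i}$, and set $U=N_+-N_-$. On the plane spanned by $e_{k+1-i}$ and $e_{k+i}$, the operator $A$ has matrix
$$\frac{N_++N_-}2\,I+\begin{pmatrix}N_0&U/2\\U/2&0\end{pmatrix}.$$
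Its larger eigenvalue exceeds its first diagonal entry by
$$\Delta_i=\tfrac12\Big(\sqrt{N_0^2+U^2}-N_0\Big)\ge0 .$$
The $k$ planes are orthogonal, so the right side of (4.10) is at least $\sum_i\mathbb E\Delta_i$.

Suppose that $\nu=\nu_{k+i}\ge1$. The variable $U$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. It satisfies $\mathbb EU^2=2\nu$ and $\mathbb EU^4\le2\nu+12\nu^2\le14\nu^2$. By Hölder's inequality,
$$(\mathbb E|U|)^2\ge\frac{(\mathbb EU^2)^3}{\mathbb EU^4}\ge\frac\nu2 .$$
Now $\Delta_i$ is a convex function of $(N_0,|U|)$, and $\mathbb EN_0=g_i$. Jensen's inequality gives
$$\mathbb E\Delta_i\ge\frac12\Big(\sqrt{g_i^2+\nu/2}-g_i\Big)=\frac{\nu}{4\big(\sqrt{g_i^2+\nu/2}+g_i\big)}\ge\frac{t_i}9,$$
because $4(1+\sqrt{3/2})<9$. This proves the first inequality in (b). The second follows because $t_i\le\sqrt{\nu_{k+i}}<1$ for all the other indices. ∎
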